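# Doubling the Error: A Short Proof of the Lower Bound for Gradient Reconstruction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients shared in federated learning can expose the data behind them. Chen, Gürsoy and Lei (2024) bound the error of every reconstruction attack in terms of Fisher information, and they find the noise and pruning defenses that maximize this bound. Their proof quotes the matrix Bayesian Cramér–Rao inequality and then compares eigenvalues. We prove the bound from scratch, using the fact that doubling one coordinate of the attacker's error halves the mass of the joint density. This replaces the integration by parts in the standard proof and needs no tail condition, no truncation and no integrability of the attacker. The optimal defenses then follow from two algebraic identities.

## 1 Introduction

In federated learning, clients keep their data and send gradients to a server. Training examples can often be recovered from these gradients (Zhu et al., 2019), so clients add noise or remove coordinates before sending them. A guarantee for such a defense has to cover all attackers.

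The main theorem of Chen et al. (2024, Theorem 1) is such a guarantee. Most of its difficulty lies in the Bayesian Cramér–Rao, or van Trees, inequality, which they cite. The shortest proof we know in the literature avoids matrices. It integrates by parts to compute the expected product of the error and the score, and then applies Cauchy–Schwarz. The formal calculation is brief. To justify it, one must also show that a signed integral converges and that a boundary term involving the attacker vanishes, including at infinity.

Cauchy–Schwarz needs only a lower bound on the expected *absolute* product. We obtain one from an inequality between nonnegative functions, which can be integrated without any convergence check. The paper contains:

- A self-contained proof of the reconstruction bound whose main step is a linear change of variables.
- Short derivations of the three optimal defenses of Chen et al., with corrections where the printed statements need them.

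Section 2 fixes the setting. Section 3 states the results, and Section 4 tests the bound on Gaussian examples. The proofs are in the appendix.

### 1.1 Related Works

The Bayesian Cramér–Rao inequality is due to Schützenberger and to Van Trees (1968). Rioul (2025) describes Schützenberger's derivation from the uncertainty principle. The closest earlier proof is the integration by parts argument of Gill and Levit (1995), and recent versions appear in Young (2026) and Nayak and Zhou (2026). Gassiat and Stoltz (2024) handle general open domains by truncating the estimator and integrating by parts along coordinate lines. Aras et al. (2019) start from a logarithmic Sobolev inequality.

In privacy, Guo et al. (2022) bounded reconstruction error by Fisher information. Maeng et al. (2023) deduced the first inequality of our Theorem 1 from the result of Gill and Levit, and Hwang et al. (2026) gave spectral refinements. The bound itself is therefore known.

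Our ingredients are also classical. For a fixed observation, Lemma 1 is the $L^1$ Hardy inequality $\int q\le\int|u-r|\,|q'(u)|\,du$, and integrating over dilations is an old way to prove Hardy inequalities (Hardy et al., 1952, Chapter IX). We do not know an earlier proof of the van Trees inequality by doubling. Our last two steps, Cauchy–Schwarz and the splitting of the information, are the usual ones. The defenses are instances of Neyman allocation and of the Neyman–Pearson threshold argument.

## 2 Preliminaries

**Notations.** The data $x\in\mathbb R^m$ has distribution $\mathcal D$, with density $\pi$ on an open set $\Omega$. The model has parameters $\Theta\in\mathbb R^d$, loss $L$ and gradient $g(x)=\nabla_\Theta L(x,\Theta)$. From here on, $\nabla$ and $\partial_j$ act on $x$.

### 2.1 Federated Learning and Gradient Reconstruction Attacks

A client applies a randomized defense $S$ and releases $y\sim S(g(x))$. Let $f(y\mid x)$ be the density of $y$ with respect to a $\sigma$-finite measure $dy$, and let $p(x,y)=\pi(x)f(y\mid x)$. An attacker is a measurable map $R$ that sends $y$ to a guess in $\mathbb R^m$. The *error* and the *score* are
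$$e=x-R(y),\qquad s=\nabla\log p(x,y).$$

We set $p$ and $\nabla p$ to zero for $x\notin\Omega$, and set $s=0$ where $p=0$. A nonnegative function has derivative zero at any zero where it is differentiable, so $\nabla p=ps$ almost everywhere. The information matrices are
$$J_F(x)=\mathbb E\big[\nabla\log f\,(\nabla\log f)^\top\mid x\big],\qquad J_P=\mathbb E\big[\nabla\log\pi\,(\nabla\log\pi)^\top\big].$$
We write $T=\mathbb E\operatorname{tr}J_F(x)$.

### 2.2 Regularity Conditions

Chen et al. assume the following.

1. $\Omega$ is $\mathbb R^m$, or is bounded with piecewise smooth boundary.
2. Each $\partial_jp$ exists and has $\iint|\partial_jp|\,dx\,dy<\infty$.
3. The bias $b(x)=\mathbb E[R(y)-x\mid x]$ is finite.
4. The integral $\int p(x,y)(R(y)-x)\,dy$ may be differentiated under the integral sign.
5. $\pi(x)b(x)\to0$ as $x$ approaches any point of $\partial\Omega$.

Their theorem concerns all attackers, and their proof uses these assumptions for an arbitrary $R$. We need only two consequences.

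**(H1)** For each $j$, $\partial_jp$ is integrable. For almost every $y$ and almost every line parallel to the $j$-th axis, $p(\cdot,y)$ is absolutely continuous on the compact segments of that line inside $\Omega$.

**(H2)** $\pi(x)\to0$ as $x$ approaches any point of $\partial\Omega$.

Assumption 2 gives (H1) by the fundamental theorem of calculus: an everywhere differentiable function with integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21).

Condition (H2) is Assumption 5 for one constant attacker $R\equiv c\in\Omega$, whose bias $c-x$ stays away from zero near $\partial\Omega$. It is vacuous when $\Omega=\mathbb R^m$. Appendix B covers the variant in which the assumptions are granted only for one specified attacker.

## 3 Methodology

We first bound the reconstruction error. We then maximize the bound under a utility budget.

### 3.1 The Reconstruction Error Lower Bound

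**Definition 1.** The least reconstruction error is $B_{\mathcal D,S}=\inf_R\mathbb E\|R(y)-x\|^2$, where $R$ ranges over all attackers.

**Theorem 1.** *Under Assumptions 1–5, or just (H1) and (H2) on any open set $\Omega$,*
$$B_{\mathcal D,S}\ \ge\ \frac{m^2}{T+\operatorname{tr}J_P}\ \ge\ \frac{m^2}{T+m\,\lambda_{\max}(J_P)}.\tag{1}$$
*A fraction with infinite denominator is read as zero.*

**Remark 1.** The last expression is the bound of Chen et al. They write $d$ and $\lambda_1$ in place of $m$ and $\lambda_{\max}$. Their $d$ must be read as the data dimension, as in their Section 2.2. Their $\lambda_1$ must be the largest eigenvalue, although their appendix calls it the smallest. Section 4 shows that the other readings are false.

The theorem rests on the following lemma.

**Lemma 1 (Doubling).** *Under (H1) and (H2), every attacker satisfies $\mathbb E|e_js_j|\ge1$ for every $j$.*

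To see why, move $x_j$ away from the guess $R_j(y)$ until the error $e_j$ has doubled. The density at the new point integrates to $\frac12$, so half of the mass has been lost. The absolute slope of the density along the way integrates to $\frac12\mathbb E|e_js_j|$, and this must cover the loss.

**Remark 2.** A *mixed defense* draws an index $i$ independently of $x$ and applies a defense with information $T_i$. Apply Theorem 1 conditionally on $i$ and use the convexity of $u\mapsto1/u$. This gives (1) with $T=\mathbb E_iT_i$, even if the attacker sees $i$.

### 3.2 Training Utility

**Definition 2** (Chen et al., 2024). The first- and second-order utilities are
$$U_1=\mathbb E[g(x)\cdot y],\qquad U_2=-\mathbb E\operatorname{Var}\big(g(x)\cdot y\mid x\big).$$

A defense is *optimal* in a family if it maximizes the bound (1), that is, if it minimizes $T$. Put
$$\alpha_i=\mathbb E\|\nabla g_i(x)\|^2,\qquad \beta_i=\mathbb E\,g_i(x)^2.$$
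We take these moments to be finite and, like Chen et al., assume $\beta_i>0$.

### 3.3 Optimal Gradient Noise

Gradient noise releases $y\sim\mathcal N(g(x),\Sigma)$ with $\Sigma$ diagonal.

**Theorem 2.** *Let $C>0$, and suppose that some $\alpha_i$ is positive. The unique optimal noise subject to $U_2\ge-C$ is*
$$\Sigma_{ii}=\lambda\sqrt{\alpha_i/\beta_i},\qquad \lambda=C\Big/\sum_l\sqrt{\alpha_l\beta_l}.$$

A zero variance is understood as a limit. If every $\alpha_i$ vanishes, then $T=0$ for every $\Sigma$.

### 3.4 Optimal DP-SGD

Let $g_P$ be $g$ with each coordinate clipped to $[-P,P]$, where $P>0$. This defense releases $y\sim\mathcal N(g_P(x),\Sigma)$.

**Theorem 3.** *Theorem 2 holds for this defense with $\alpha_i$ replaced by $\mathbb E\|\nabla(g_P)_i\|^2$. If $U_2$ is also computed with $g_P$ in place of $g$, then $\beta_i$ is replaced by $\mathbb E(g_P)_i^2$ as well.*

The second version is the formula printed by Chen et al. The first is the one that matches Definition 2.

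### 3.5 Optimal Gradient Pruning

Noisy pruning draws a set of coordinates independently of $x$ and sets them to zero. It adds independent $\mathcal N(0,\varepsilon)$ noise to the others. Let $\theta_i$ be the probability that coordinate $i$ is kept, and let $k_i=\alpha_i/\beta_i$.

**Theorem 4.** *Let $0<C\le\sum_i\beta_i$. Subject to $U_1\ge C$, it is optimal to keep coordinates in increasing order of $k_i$ until $U_1=C$, randomizing at the threshold. If all $\alpha_i$ are positive, every optimum has this form, up to ties.*

Thus the *largest* ratios are pruned. The statement in Chen et al. says the smallest, but the optimality condition in their proof agrees with Theorem 4.

## 4 Examples

**Equality.** Let $x\sim\mathcal N(0,I_m)$ and $y\mid x\sim\mathcal N(x,vI_m)$. The posterior mean has error $m/(1+1/v)$. Since $T=m/v$ and $J_P=I_m$, both inequalities in (1) are equalities.

In the next two examples, $g\equiv0$ and $y$ is standard Gaussian noise. Then $T=0$, and $B_{\mathcal D,S}$ is the total variance of $x$.

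**The dimension.** Let $m=1$, $d=2$ and $x\sim\mathcal N(0,1)$. The least error is $1$. Using the parameter count in (1) would give a lower bound of $2$.

**The eigenvalue.** Let $m=d=2$ and $x\sim\mathcal N(0,\operatorname{diag}(1,4))$. The least error is $5$, and $J_P=\operatorname{diag}(1,\frac14)$. Using the smallest eigenvalue would give a lower bound of $8$.

## 5 Discussion

Compared with Chen et al., the proof drops the matrix Cramér–Rao inequality, matrix inversion and Weyl's inequality. Compared with the scalar proof, it drops three further steps:

- The reduction to an attacker that is bounded or has finite risk. Everything we integrate that involves $R$ is nonnegative.
- The integration by parts and its attacker-dependent boundary term. A linear substitution takes their place.
- The tail hypothesis or limiting argument at infinity. Each point moves only a finite distance.

The classical argument is already short on a compact interval, and there the saving is small. It is greatest for data supported on all of $\mathbb R^m$, such as Gaussian-smoothed images, where Lemma 1 amounts to integrating one inequality.

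As in Chen et al., the defenses optimize the lower bound. We do not claim that they maximize $B_{\mathcal D,S}$ itself.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

We begin with the lemma.

*Proof of Lemma 1.* Fix $j$. For $1\le t\le2$, let $x^{(t)}$ be $x$ with its $j$-th coordinate replaced by $R_j(y)+te_j$, so that $x^{(1)}=x$. For almost every $(x,y)$,
$$p(x,y)\ \le\ p(x^{(2)},y)+\int_1^2|e_j|\,\big|\partial_jp(x^{(t)},y)\big|\,dt.\tag{2}$$
When the segment from $x$ to $x^{(2)}$ lies in $\Omega$, this follows from the fundamental theorem of calculus. Other segments are treated below.

For fixed $y$, the substitution $x\mapsto x^{(t)}$ multiplies both volume and $e_j$ by $t$. All terms of (2) are nonnegative, so integrating over $(x,y)$ by Tonelli's theorem gives
$$1\ \le\ \frac12+\int_1^2\frac{dt}{t^2}\iint|e_j|\,|\partial_jp|\,dx\,dy\ =\ \frac12+\frac12\,\mathbb E|e_js_j|.$$
This is the claim.

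If $\Omega\ne\mathbb R^m$, we must still check (2) for segments not contained in $\Omega$. It is trivial for $x\notin\Omega$. A line parallel to the $j$-th axis meets $\Omega$ in countably many intervals. On almost every such line and for almost every $y$, the derivative $\partial_jp(\cdot,y)$ is integrable, so $p(\cdot,y)$ has a limit $\ell(y)\ge0$ at each finite endpoint of each interval. Fatou's lemma and (H2) give $\int\ell\,dy\le\lim\pi=0$. Thus all these limits vanish for almost every $y$, and (2) follows by stopping the segment where it first leaves $\Omega$. ∎

*Proof of Theorem 1.* Sum Lemma 1 over $j$. This shows that $\mathbb E\|s\|^2>0$ and, by Cauchy–Schwarz, that
$$m^2\le\mathbb E\|e\|^2\;\mathbb E\|s\|^2.\tag{3}$$

It remains to compute $\mathbb E\|s\|^2$. On a segment of $\Omega$ parallel to the $j$-th axis, (H1) gives $p(x',y)-p(x,y)=\int_x^{x'}\partial_jp$. Since $\partial_jp$ is integrable, on almost every line we may integrate this over $y$ to obtain
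$$\pi(x')-\pi(x)=\int_x^{x'}\Big(\int\partial_jp\,dy\Big).$$
Hence $\nabla\pi=\int\nabla p\,dy$ almost everywhere, which says that $\mathbb E[s\mid x]=\nabla\log\pi$.

So $s=\nabla\log\pi+\nabla\log f$ splits $s$ into its conditional mean and a conditionally centered part. It follows that
$$\mathbb E\|s\|^2=\operatorname{tr}J_P+T.$$
Substitute this into (3), take the infimum over $R$, and use $\operatorname{tr}J_P\le m\lambda_{\max}(J_P)$. ∎

### A.2 Proof of Theorem 2

Write $v_i=\Sigma_{ii}$. The Gaussian likelihood has
$$\nabla\log f=\sum_i\frac{y_i-g_i(x)}{v_i}\,\nabla g_i(x).$$
Given $x$, the coefficients are independent and centered, with variances $1/v_i$. Therefore
$$T=\sum_i\frac{\alpha_i}{v_i},\qquad -U_2=\sum_i\beta_iv_i.\tag{4}$$

Let $v_i^*$ be the stated variances. They satisfy $\lambda^2\alpha_i=\beta_i(v_i^*)^2$ and $\sum_i\beta_iv_i^*=C$. Expanding the square verifies that
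$$\lambda^2T=C+\Big(C-\sum_i\beta_iv_i\Big)+\sum_i\frac{\beta_i(v_i-v_i^*)^2}{v_i}.$$
Under the budget, the last two terms are nonnegative. They both vanish exactly at $v=v^*$. ∎

### A.3 Proof of Theorem 3

The score is now $\sum_i v_i^{-1}(y_i-(g_P)_i)\nabla(g_P)_i$. Hence (4) holds with the stated replacements. The rest of A.2 uses only (4). ∎

### A.4 Proof of Theorem 4

Apply the score calculation of A.2 to the kept coordinates, and average as in Remark 2. This gives
$$\varepsilon T=\sum_i\theta_i\alpha_i,\qquad U_1=\sum_i\theta_i\beta_i.$$
Let $\theta^*$ be the stated rule and $\tau\ge0$ its threshold. Then $\theta_i^*=1$ for $k_i<\tau$, $\theta_i^*=0$ for $k_i>\tau$, and $\sum_i\theta_i^*\beta_i=C$. For any feasible $\theta$,
$$\sum_i(\theta_i-\theta_i^*)\alpha_i=\sum_i\beta_i(\theta_i-\theta_i^*)(k_i-\tau)+\tau\Big(\sum_i\theta_i\beta_i-C\Big).$$
Every term on the right is nonnegative, so $\theta^*$ is optimal. If all $\alpha_i$ are positive, then $\tau>0$. Equality then forces $U_1=C$, and $\theta_i=\theta_i^*$ whenever $k_i\ne\tau$. ∎

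## B ASSUMPTIONS ON A SINGLE ATTACKER

Suppose that Assumptions 1–5 are granted only for one attacker $R$, such as the posterior mean. Then the bounds in (1) still hold for the error of that attacker.

Theorem 1 already covers $\Omega=\mathbb R^m$ and every prior that vanishes on $\partial\Omega$. In the remaining case, $\Omega$ is bounded and Assumption 5 holds through cancellation in the bias. Here we use the classical calculation, for which we claim no simplification.

Fix $j$, a line parallel to the $j$-th axis outside the null set in (H1), and a segment $[u,u']$ of that line inside $\Omega$. Since $\partial_j(e_jp)=p+e_j\partial_jp$, for almost every $y$ we have
$$\int_u^{u'}p\ \le\ \big[e_jp\big]_u^{u'}+\int_u^{u'}|e_j\,\partial_jp|.$$
Integrate over $y$. By Assumption 3, the bracket becomes $-[\pi b_j]_u^{u'}$. By Assumption 5, this tends to zero as $[u,u']$ grows to fill a maximal interval of the line in $\Omega$. Summing over these intervals and integrating over lines gives $1\le\mathbb E|e_js_j|$.

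The proof of Theorem 1 used (H2) only through this inequality, so the rest of it applies unchanged. ∎
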